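# Properly Learning CNF Formulas and Horn Approximations Over Fixed Chains: ETH-Tight Bounds for the Uniform Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

A classifier may predict well and explain nothing, whereas a short list of rules can do both. Under the uniform distribution, Jackson's algorithm uses membership queries to learn CNF and DNF formulas in polynomial time, but its output is not a list of rules. We ask what it costs to learn *properly*, that is, to return a formula of the same kind.

Fix a finite totally ordered domain, for instance the Boolean one, with the uniform distribution. We properly learn formulas with $m$ clauses and $\ell$ variables, up to error $\varepsilon$, in time $\mathrm{poly}(\ell)\,(m/\varepsilon)^{O(\log\log(m/\varepsilon))}$. The output has $O(m\log(1/\varepsilon))$ clauses. The algorithm works offline from correlated pairs of examples, online from a random walk, or with membership queries. It also approximates an arbitrary concept by Horn clauses, competing with the best $m$ Horn clauses that the concept satisfies. Under the randomized Exponential Time Hypothesis (ETH), we prove that the exponent is optimal up to a constant factor for both tasks, even with membership queries. Hence, under this hypothesis, no proper learner for CNF or DNF runs in time polynomial in $\ell$, $m$, and $1/\varepsilon$.

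**2012 ACM Subject Classification** Theory of computation → Machine learning theory

**Keywords and phrases** Proper learning, CNF, DNF, Horn approximation, signed logic, random walks, Exponential Time Hypothesis.

## 1 Introduction and Summary of Results

The question whether formulas in normal form can be learned goes back to Valiant [19]. Angluin, Frazier, and Pitt [2] settled it for Horn formulas when queries are allowed. Hermann and Salzer [11] advocate clauses as an explainable alternative to black-box models, and they learn Horn formulas directly over finite totally ordered domains, called chains. Their offline and online algorithms produce one clause for each negative example and promise nothing about unseen data. An explanation, however, should be short and should generalize. How much harder is it to learn such an explanation than to learn a black box?

For arbitrary distributions, properly learning formulas in conjunctive or disjunctive normal form (CNF, DNF) is NP-hard [1], even with membership queries [8]. Further distribution-free lower bounds appear in [5, 15]. Under the uniform distribution, black boxes are cheap. Jackson [13] learns these formulas with membership queries in polynomial time, and a random walk can replace the queries [6, 18]. The hypotheses of these algorithms, like those of Mansour [16], are built from Fourier characters.

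To our knowledge, the best proper learner in this setting has remained that of Verbeurgt [20], which takes time $\ell^{O(\log(m/\varepsilon))}$ over the Boolean domain. Whether polynomial time is possible was open. Feldman's hardness result for the uniform distribution [8] applies only to hypotheses of nearly minimal size. The almost polynomial proper learner of Blanc et al. [4] applies only to decision trees.

We determine the complexity of the problem under randomized ETH.

1. **Upper bound (Theorem 5 and Corollary 6).** Let every value of every variable have probability at least $1/b$ under a product distribution, where $b$ is fixed. Then formulas with $m$ clauses are properly learnable in time
$$\mathrm{poly}(\ell)\cdot(m/\varepsilon)^{O(\log\log(m/\varepsilon))},$$
with $O(m\log(1/\varepsilon))$ clauses in the output. The same holds for learning Horn approximations of arbitrary concepts. The algorithm needs correlated pairs, a random walk, or membership queries.

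2. **Matching lower bound (Theorem 11).** Assume randomized ETH. For each fixed chain with at least two elements there is a $\gamma>0$ such that neither task can be solved in time $z^{\gamma\log\log z}$, where $z=\ell m/\varepsilon$. This holds for the uniform distribution, with membership queries, and with no restriction on the size of the output formula. The hard instances have a subconstant error parameter $\varepsilon=m^{-o(1)}$.

3. **Long chains (Theorem 12).** If the length of the chain is part of the input, then learning a formula of any fixed polynomial size under the uniform distribution is NP-hard under randomized reductions.

By negation, the results on CNF also hold for DNF. The second result is the main one. Together with [13], it shows that under randomized ETH rules are superpolynomially harder to learn than black boxes, even for uniformly distributed Boolean data.

Several of our tools are known. The search for heavy sets of variables and the extraction of pairs from a walk follow Bshouty et al. [6]. The lower bound uses low-degree extensions and their correction along lines [3], as well as the idea of decoding a tensor code from a few guessed rows and columns [9, 10]. Theorem 12 carries the colouring reductions of [1, 8] over to the uniform distribution on a long chain.

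## 2 Preliminaries

We use the signed logic of [11]. The domain is the chain $D=\{0,\dots,n-1\}$ with $n\ge2$, and the variables are $x_0,\dots,x_{\ell-1}$ with $\ell\ge 2$. A *clause* is a disjunction of positive literals $x_j\ge d$ and negative literals $x_j\le d$, and a *formula* is a conjunction of clauses. Both are called *Horn* when no clause has two positive literals. We write $\mathrm{Mod}(\varphi)\subseteq D^\ell$ for the set of models of $\varphi$, and $a[j]$ for the components of a vector $a$. The symbol $\log$ denotes the binary logarithm.

A *box* is a product $B=I_0\times\dots\times I_{\ell-1}$ of nonempty intervals. Its *support* is $\mathrm{supp}\,B=\{j\mid I_j\ne D\}$. The vectors falsifying a non-tautological clause form a box, and every box arises in this way. Thus a formula *rejects* exactly the union of its boxes.

A *relaxation* of $B$ is obtained by replacing some of its intervals by $D$. This deletes literals from the clause, so it preserves the Horn property.

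A *concept* is a set $T\subseteq D^\ell$ of positive examples. All other vectors are negative examples. A box is *valid* if it is disjoint from $T$, which means that $T$ satisfies its clause.

Examples are weighted by a product distribution $\mu=\mu_0\times\dots\times\mu_{\ell-1}$. For an integer $b$, we call $\mu$ *$b$-bounded* if $\mu_j(d)\ge1/b$ for all $j$ and $d$. This forces $n\le b$, and the uniform distribution is $n$-bounded. Every box then satisfies

$$\mu(B)\le \exp(-|\mathrm{supp}\,B|/b).\tag{1}$$

We study the following two problems.

**Problem:** LEARN_FORMULA (respectively, LEARN_HORN_APPROXIMATION)
**Input:** An integer $m\ge1$, a number $0<\varepsilon\le1/4$, and access to a concept $T$.
**Output:** A formula (respectively, a Horn formula) $\psi$ such that

- (E1) $\mu(T\setminus\mathrm{Mod}(\psi))\le\varepsilon$;
- (E2) $\mu(\mathrm{Mod}(\psi))\le\mu(\mathrm{Mod}(\varphi))+\varepsilon$ for every formula (respectively, Horn formula) $\varphi$ with at most $m$ clauses and $T\models\varphi$.

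This is a form of reliable agnostic learning [14]. Suppose that $T=\mathrm{Mod}(\varphi)$ for one of the formulas $\varphi$ in (E2). Then (E1) and (E2) imply that the *error* $\mu(T\mathbin{\triangle}\mathrm{Mod}(\psi))$ is at most $3\varepsilon$. Conversely, error at most $\varepsilon$ implies both conditions. Under this promise, LEARN_FORMULA is therefore the usual proper learning problem. Learners may be randomized and must succeed with probability at least $2/3$.

We consider three kinds of access to $T$.

- **Pairs.** A *$\rho$-pair* is a triple $(a,a',K)$, given together with the labels of $a$ and $a'$. The vector $a$ is drawn from $\mu$. The set $K$ contains each coordinate independently with probability $\rho$. The vector $a'$ agrees with $a$ on $K$ and is drawn afresh elsewhere.
- **Random walk.** At each step a uniformly chosen coordinate $j$ is redrawn from $\mu_j$. The learner sees $j$, the new vector, and its label.
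- **Membership queries.** The learner can sample from $\mu$ and ask for the label of any vector. This simulates the other two kinds of access.

*Randomized ETH*, the bounded-error version of the hypothesis in [12], asserts that for some $c_0>0$ no randomized algorithm decides the satisfiability of Boolean 3-CNF formulas with $N$ variables in time $O(2^{c_0N})$.

## 3 Valid Clauses

We want to build a valid box a few variables at a time. This section shows that a box containing many positive examples has only few promising continuations, whatever the concept $T$ is.

In Sections 3 to 5, the distribution $\mu$ is $b$-bounded and we put

$$s=\lceil m\ln(4/\varepsilon)\rceil,\qquad L=\lceil\ln(4s/\varepsilon)\rceil,\qquad \delta=e^{-L},\qquad w=bL,$$

$$\rho=\frac1{2w},\qquad\theta=\frac1{8bw^3},\qquad\tau=\frac{\theta^w\delta^2}{8}.$$

Note that $L\ge3$ and $L=O(\log(m/\varepsilon))$. By (1), a box of measure at least $\delta$ has at most $w$ coordinates in its support.

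We recall the orthogonal decomposition on product spaces [17, Chapter 8]. Every real function $g$ is a sum of pairwise orthogonal functions $g_S$, indexed by sets of coordinates. The conditional expectation of $g$ given the coordinates in $K$ is $\sum_{S\subseteq K}g_S$. If each $u_j$ is a mean-zero function of coordinate $j$, then $\prod_{j\in A}u_j$ is orthogonal to every $g_S$ with $S\neq A$.

The General Hypercontractivity Theorem [17, Chapter 10] states that for $p>2$ and $0\le\sigma\le b^{1/p-1/2}/\sqrt{p-1}$,

$$\sum_S\sigma^{2|S|}\|g_S\|_2^2\le\|g\|_{p/(p-1)}^2.\tag{2}$$

Let $C$ be a box with support $P$, and put $h(C)=\mu(T\cap C)$. Averaging the indicator of $T\cap C$ over the coordinates in $P$ gives a function $g$ of the remaining coordinates. It has values in $[0,1]$ and mean $h(C)$. For a set $A$ disjoint from $P$, define its *weight*

$$J_C(A)=\sum_{S\supseteq A}\rho^{|S|}\|g_S\|_2^2 .$$

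The weight can only decrease when $A$ grows.

▶ **Lemma 1.** *If $h(C)\ge\delta$, then $\sum_AJ_C(A)\le e^2h(C)^2$.*

**Proof.** The sum equals $\sum_S(2\rho)^{|S|}\|g_S\|_2^2$. Apply (2) with $p=L$ and $\sigma^2=2\rho=1/(bL)$. Since $0\le g\le1$, the right-hand side is at most $h(C)^{2-2/L}$. This is at most $e^2h(C)^2$, because $h(C)\ge e^{-L}$. ◀

▶ **Lemma 2.** *Let $B$ be a valid box with $|\mathrm{supp}\,B|\le w$, and let $C$ be a relaxation of $B$ with $h(C)>0$. Then some nonempty set $A\subseteq\mathrm{supp}\,B\setminus\mathrm{supp}\,C$ satisfies $J_C(A)\ge\theta^{|A|}h(C)^2$.*

**Proof.** Write $h=h(C)$ and $V=\mathrm{supp}\,B\setminus\mathrm{supp}\,C$. For $j\in V$, let $I_j$ be the interval of $B$ and put $u_j=\mathbf 1_{I_j}/\mu_j(I_j)-1$. This function has mean zero and $\|u_j\|_2^2\le b$. Since $B$ is valid,

$$0=\mathbb E\Big[g\prod_{j\in V}(1+u_j)\Big]=h+\sum_{\emptyset\ne A\subseteq V}\mathbb E\Big[g_A\prod_{j\in A}u_j\Big].$$

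Suppose that $\|g_A\|_2^2<h^2(4bw^2)^{-|A|}$ for all these sets $A$. By the Cauchy–Schwarz inequality, the last sum has absolute value at most

$$h\big((1+1/(2w))^w-1\big)<h,$$

a contradiction. Hence some $A$ satisfies $J_C(A)\ge\rho^{|A|}\|g_A\|_2^2\ge\theta^{|A|}h^2$. ◀

Both lemmas have the same scale $h(C)^2$. For this reason a new variable will cost only a factor polynomial in $w$, even when few positive examples remain in $C$.

## 4 Learning Formulas Offline

Suppose that a sample of independent $\rho$-pairs is given in advance. All weights can be estimated from this one sample.

▶ **Lemma 3.** *From $O(\tau^{-2}w\log(n\ell))$ pairs one obtains, with probability at least $0.95$, estimates $\hat h(C)$ and $\hat J_C(A)$ with additive error at most $\tau$, simultaneously for all $C$ and $A$ with $|\mathrm{supp}\,C|+|A|\le w$.*

**Proof.** Let $P=\mathrm{supp}\,C$, let $G$ be the indicator of $T\cap C$, and put

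$$\omega(K)=\prod_{j\in P}\frac{\mathbf 1[j\notin K]}{1-\rho}\ \prod_{j\in A}\frac{\mathbf 1[j\in K]-\rho}{1-\rho}.$$

If $K\cap P\neq\emptyset$, then $\omega(K)=0$. Otherwise,

$$\mathbb E[G(a)G(a')\mid K]=\sum_{S\subseteq K}\|g_S\|_2^2 .$$

For $S$ disjoint from $P$, the expectation of $\omega(K)\mathbf 1[S\subseteq K]$ is $\rho^{|S|}$ if $S\supseteq A$, and zero otherwise. Therefore $J_C(A)=\mathbb E[\omega(K)G(a)G(a')]$. Also $h(C)=\mathbb E[G(a)]$.

We use the empirical means as estimates. We have $|\omega|\le(1-\rho)^{-w}\le2$, and there are at most $(2n^2\ell)^w$ choices of $C$ and $A$. Hoeffding's inequality and a union bound finish the proof. ◀

Algorithm 1 starts with the box $D^\ell$ and follows every continuation of sufficient weight.

**Algorithm 1** Candidate Clauses

**Input:** A box $C$, initially $D^\ell$, and the estimates of Lemma 3.
**Output:** A set of boxes containing few positive examples.

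```
 1: function CANDIDATES(C)
 2:     if ĥ(C) ≤ 2δ then return {C}
 3:     Freq ← {∅}
 4:     for all A ∈ Freq with |supp C| + |A| < w do     ▷ Including sets added later.
 5:         for all j ∉ A ∪ supp C do
 6:             if Ĵ_C(A ∪ {j}) ≥ 2τ then add A ∪ {j} to Freq
 7:     List ← ∅
 8:     for all nonempty A ∈ Freq with Ĵ_C(A) ≥ θ^|A| · ĥ(C)²/2 do
 9:         for all choices of intervals I_j ≠ D, j ∈ A do
10:             C' ← C with these intervals inserted
11:             List ← List ∪ CANDIDATES(C')
12:     return List
```

▶ **Proposition 4.** *Suppose that the estimates have error at most $\tau$. Then Algorithm 1 returns at most $w^{O(w)}$ boxes in time $w^{O(w)}\ell\log\ell$. Each returned box $C$ satisfies $h(C)\le3\delta$. Every valid box of measure at least $\delta$ has a relaxation among them.*

**Proof.** A box returned on line 2 has $h(C)\le2\delta+\tau\le3\delta$. Consider a call that passes line 2. Then $h=h(C)\ge\delta$. Consequently $7h/8\le\hat h(C)\le9h/8$, and $\tau\le\theta^{|A|}h^2/8$ whenever $|A|\le w$.

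Let $C$ be a relaxation of a valid box $B$ with $\mu(B)\ge\delta$, and take $A$ from Lemma 2. Every subset of $A$ has weight at least $\theta^w\delta^2=8\tau$, so $A$ enters *Freq*. It passes the test on line 8, because $7/8>(9/8)^2/2$. One of the recursive calls therefore receives a relaxation of $B$ with a larger support. Starting from $D^\ell$, we eventually reach a relaxation of $B$ that is returned.

It remains to count the calls. A set $A$ passing the test on line 8 satisfies

$$J_C(A)\ge\Big(\frac{49}{128}-\frac18\Big)\theta^{|A|}h^2\ge\frac{\theta^{|A|}h^2}4 .$$

By Lemma 1, the sum of $\theta^{|A|}$ over these sets is at most $4e^2<30$.

Give a call with argument $C$ the value $(\theta/(60n^2))^{|\mathrm{supp}\,C|}$. A set $A$ causes at most $n^{2|A|}$ recursive calls, so the children of a call together have at most half its value. The total value of all calls is thus at most $2$. All supports have size at most $w$, so there are at most $2(60n^2/\theta)^w=w^{O(w)}$ calls.

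Each nonempty member of *Freq* has weight at least $\tau$. By Lemma 1 there are $O(1/\tau)$ of them, and a call computes $O(\ell/\tau)$ estimates. The time bound follows from $1/\tau=w^{O(w)}$ and the sample size in Lemma 3. ◀

A greedy selection now turns the candidates into a short formula.

**Algorithm 2** Learn Formula

**Input:** $b$, $m$, $\varepsilon$, and independent $\rho$-pairs.
**Output:** A formula, or a Horn formula if requested, with at most $s$ clauses.

```
1: function LEARN(b, m, ε)
2:     List ← CANDIDATES(D^ℓ)
3:     if a Horn formula is requested then delete the non-Horn clauses from List
4:     if List = ∅ then return true
5:     X ← first vectors of Θ(ε⁻² s log(|List| + 1)) fresh pairs     ▷ A multiset.
6:     repeat s times
7:         choose a box in List containing the most vectors of X
8:         remove these vectors from X
9:     return the conjunction of the clauses of the chosen boxes
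```

▶ **Theorem 5.** *Let $\mu$ be a $b$-bounded product distribution, not necessarily known to the learner, and let $T$ be any concept. With probability at least $0.9$, Algorithm 2 solves LEARN_FORMULA, respectively LEARN_HORN_APPROXIMATION, with at most $\lceil m\ln(4/\varepsilon)\rceil$ clauses, in time*

$$\ell\log\ell\cdot(m/\varepsilon)^{O(b\log(b\log(m/\varepsilon)))}.$$

**Proof.** With probability at least $0.9$, two events hold. First, the estimates of Lemma 3 are accurate. Second, by Hoeffding's inequality and a union bound, the sample $X$ estimates the measure of every union of at most $s$ candidates within $\varepsilon/4$.

The output rejects positive examples of measure at most $3\delta s\le\varepsilon$, which is (E1).

Let $\varphi$ be as in (E2). Discard its boxes of measure less than $\delta$, losing at most $m\delta\le\varepsilon/4$ of rejected measure. Replace the others by their relaxations from Proposition 4. If $\varphi$ is Horn, these survive line 3. We obtain at most $m$ candidates, which cover some fraction $p$ of the original sample.

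Each greedy step covers at least a $1/m$ share of what is still missing to reach $p$. After $s$ steps the deficit is at most $e^{-s/m}\le\varepsilon/4$. Adding the discarded measure and the two sampling errors gives (E2).

The running time is $w^{O(w)}\ell\log\ell$, where $w=O(b\log(m/\varepsilon))$. ◀

## 5 Learning Formulas Online

Suppose now that the examples arrive one at a time from a random walk. We cut the stream into pairs as in [6].

Wait until every coordinate has been redrawn, and record the current vector as $a$. Then read a Poisson-distributed number of further steps, with mean $\ell\ln(1/\rho)$, and record the current vector as $a'$. Let $K$ be the set of coordinates not redrawn in this second phase. Repeat as often as needed.

▶ **Corollary 6.** *For every fixed $b$ and every $b$-bounded product distribution, both problems can be solved from a random walk, and hence with membership queries, in expected time $\mathrm{poly}(\ell)\,(m/\varepsilon)^{O(\log\log(m/\varepsilon))}$. The output has at most $\lceil m\ln(4/\varepsilon)\rceil$ clauses.*

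**Proof.** In the second phase, the coordinates are redrawn independent Poisson numbers of times, each with mean $\ln(1/\rho)$. Thus each belongs to $K$ independently with probability $\rho$. The lengths of the phases do not depend on the values drawn, and the first phase erases all earlier values. We therefore obtain independent $\rho$-pairs, using $O(\ell\log(\ell w))$ expected steps for each. Run Algorithm 2 on them, stopping it if it exceeds the time bound of Theorem 5. ◀

## 6 Ruling Out Faster Learning

In this section $n$ is fixed and $\mu$ is uniform. From a 3-CNF formula $\Phi$ with $N$ variables we construct a concept $T$. If $\Phi$ is satisfiable, then $T$ is defined exactly by $2^{O(N/\log N)}$ clauses. If it is not, then even $2^N$ clauses cannot approximate $T$ to the required accuracy. Membership in $T$ will be decidable in time $2^{o(N)}$ without knowing a satisfying assignment.

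We assume throughout that $N$ is sufficiently large. We also assume that $\Phi$ has no repeated clauses, so it has $O(N^3)$ of them.

### 6.1 Tables and lists

Let $q$ be the least power of two with $(q/14)^{14}\log q\ge N$, and put

$$U=\mathbb F_q^7,\qquad k=|U|=q^7,\qquad t=q^2,\qquad\kappa=\lceil\log^2N\rceil .$$

Then $q=N^{\Theta(1)}$ and $k^2=\Theta(N/\log N)$.

Let $\mathcal P$ be the space of functions $U\to\mathbb F_q$ given by polynomials of total degree less than $q/2$. Counting the monomials with all exponents below $q/14$ gives $\dim\mathcal P\ge(q/14)^7$. By the Schwartz–Zippel lemma, distinct members of $\mathcal P$ agree on fewer than $k/2$ points. Hence every set of at least $k/2$ points contains an *information set*, that is, a set $I$ for which the restriction map $\mathcal P\to\mathbb F_q^I$ is bijective.

A *table* is a matrix $M\colon U\times U\to\mathbb F_q$ whose rows and columns all belong to $\mathcal P$. We call the $k$ row positions and the $k$ column positions *slices*, and write $M_\lambda\in\mathcal P$ for the content of slice $\lambda$.

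Given an information set $I$, any choice of rows $p_i\in\mathcal P$ for $i\in I$ extends to a table. Indeed, take $M(u,v)=\sum_{i\in I}e_i(u)p_i(v)$, where $e_i\in\mathcal P$ is $1$ at $i$ and $0$ on the rest of $I$. In particular, the entries on $I\times I$ can be chosen freely, and they hold at least $N$ bits.

Fix one information set $I$ and assign a different one of these bits to each variable of $\Phi$. Every table now encodes a truth assignment, and every truth assignment is encoded by a table.

Let $Q$ be a set of at most $t$ slices, with a *list* $S_\lambda\subseteq\mathcal P$ for each $\lambda\in Q$. We call this family of lists *refuted* if there is a set $\Gamma$ of at most $t$ clauses of $\Phi$ such that no table $M$ both satisfies $\Gamma$ and has $M_\lambda\in S_\lambda$ for all $\lambda\in Q$. A refuted family stays refuted when its lists shrink.

Whether a family is refuted can be decided in time $2^{O(kt\log q)}=2^{o(N)}$. Enumerate $\Gamma$, the contents of the slices in $Q$, and the values of the at most $3t$ entries on which $\Gamma$ depends. The existence of a table with these data is a question of linear algebra.

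The next lemma shows that short lists cannot hide unsatisfiability, even if some slices are exempt.

▶ **Lemma 7.** *Let $\Phi$ be unsatisfiable. Let $\Lambda$ contain all but at most $k/8$ slices, and let each $\lambda\in\Lambda$ have a list $S_\lambda$ of size at most $10\kappa$. Then there is a nonempty set $Q\subseteq\Lambda$ with $|Q|\le t$ such that $(S_\lambda)_{\lambda\in Q}$ is refuted.*

**Proof.** Choose $r=O(\log\log N)$ with $(10\kappa)^2(4/7)^r\le1/7$. Two distinct members of $\mathcal P$ agree at a random column of $\Lambda$ with probability less than $4/7$. For a given row of $\Lambda$, therefore, $r$ random columns of $\Lambda$ distinguish all members of its list with probability at least $6/7$.

By averaging, some $r$ columns of $\Lambda$ do so for a set $G$ of at least $3k/4$ rows of $\Lambda$. Symmetrically, some $r$ rows of $\Lambda$ do so for a set $G'$ of at least $3k/4$ columns of $\Lambda$. Let $Q_0$ be the set of these at most $2r$ distinguishing slices.

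A *seed* $\alpha$ chooses one list member for each slice of $Q_0$. The number of seeds is at most

$$(10\kappa)^{2r}=2^{O((\log\log N)^2)}=o(q).$$

Given a seed, each slice $\lambda\in G\cup G'$ has at most one list member that agrees with the seed wherever $\lambda$ crosses a slice of $Q_0$. Denote it by $p_\lambda$ if it exists.

For each seed $\alpha$ we find a set $Q_\alpha\subseteq G\cup G'$ of at most $3q$ slices and a set $\Gamma_\alpha$ of at most one clause that *exclude* $\alpha$. By this we mean that no table extends $\alpha$, respects the lists on $Q_\alpha$, and satisfies $\Gamma_\alpha$. There are three cases.

*Case 1: some $p_\lambda$ does not exist.* Take $Q_\alpha=\{\lambda\}$ and $\Gamma_\alpha=\emptyset$.

*Case 2: a row $u\in G$ and a column $v\in G'$ satisfy $p_u(v)\ne p_v(u)$.* Take these two slices and $\Gamma_\alpha=\emptyset$.

*Case 3: all $p_\lambda$ exist and agree at their crossings.* Choose an information set $I_0\subseteq G$ and a table $M^*$ with rows $p_u$ for $u\in I_0$. For $v\in G'$, column $v$ of $M^*$ agrees with $p_v$ on $I_0$, so it equals $p_v$. For $u\in G$, row $u$ of $M^*$ then agrees with $p_u$ on $G'$, so it equals $p_u$.

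Since $\Phi$ is unsatisfiable, $M^*$ falsifies one of its clauses. Let $\Gamma_\alpha$ consist of this clause. Its variables are stored in at most three rows. Consider such a row $u$.

- If $u\in G$, put it into $Q_\alpha$.
- If $u\notin G$, note that the affine lines through $u$ partition $U\setminus\{u\}$. One of them contains at least $3(q-1)/4\ge q/2$ points of $G$. Put the corresponding rows into $Q_\alpha$.

On a line, every column of a table is a univariate polynomial of degree less than $q/2$. In both situations, the chosen rows therefore determine row $u$. A table extending $\alpha$ and respecting the lists on $Q_\alpha$ agrees with $M^*$ on the chosen rows. Hence it falsifies the clause.

Finally, put $Q=Q_0\cup\bigcup_\alpha Q_\alpha$ and $\Gamma=\bigcup_\alpha\Gamma_\alpha$. Both have size $o(q^2)$, so at most $t$. A table respecting the lists on $Q$ extends some seed, and so it does not satisfy $\Gamma$. ◀

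We next represent polynomials by sets, in such a way that a small set contains only a short list. Call the elements of $E=\{1,\dots,3k\}\times\mathbb F_q$ *cells*. For each $p\in\mathcal P$ put

$$\mathrm{code}(p)=\{(i,\xi_{p,i})\mid1\le i\le3k\},$$

where the $\xi_{p,i}\in\mathbb F_q$ are independent and uniform. Since $|\mathcal P|\le q^k$, all codes can be generated in time $2^{o(N)}$.

▶ **Lemma 8.** *With probability $1-o(1)$, every set of at most $\kappa k$ cells contains $\mathrm{code}(p)$ for at most $10\kappa$ polynomials $p$.*

**Proof.** Fix a set $W$ of exactly $\kappa k$ cells. By the inequality of arithmetic and geometric means, $\mathrm{code}(p)\subseteq W$ has probability at most $(\kappa/(3q))^{3k}\le q^{-2k}$. The probability that this happens for $10\kappa$ different polynomials is at most $(q^kq^{-2k})^{10\kappa}=q^{-10\kappa k}$. There are at most $(3kq)^{\kappa k}\le q^{9\kappa k}$ sets $W$. ◀

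### 6.2 The concept

Call a variable *on* if its value is at least $1$. Each slice receives its own *block* of variables, consisting of two parts.

- For every cell, the block has $q$ variables, the *copies* of that cell. The cell is *alive* if some copy is on, and *weak* if fewer than $q/4$ copies are on.
- The block has $t\lceil\log(2k+1)\rceil$ further *groups* of $kq$ variables each. A group yields one bit, the parity of its number of variables that are on. We read these bits as $t$ fields, each denoting a slice or a blank. The resulting set of at most $t$ slices is *named* by the block.

A block has $\beta\le kq^4$ variables. Thus $\ell=2k\beta$ and $t\beta\le k^2/q$.

For a vector $a\in D^\ell$, let $Z(a)$ be the set of *damaged* slices, namely those whose block has a weak cell. Let $S_\lambda(a)$ be the list of all $p\in\mathcal P$ such that every cell of $\mathrm{code}(p)$ is alive in block $\lambda$. We define $T$ as the set of vectors $a$ satisfying the following conditions:

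1. $1\le|Z(a)|\le t$;
2. the block of every slice in $Z(a)$ names exactly the set $Z(a)$;
3. the family $(S_\lambda(a))_{\lambda\in Z(a)}$ is refuted.

Membership in $T$ is decidable in time $2^{o(N)}$. Each variable is on with probability at least $1/2$, so Hoeffding's inequality gives

$$\mu\{a\mid Z(a)\ne\emptyset\}\le6k^2q\,e^{-q/8}\le1/8.\tag{3}$$

Condition 2 is there because a learner may query very atypical vectors. For satisfiable $\Phi$, the concept must have a short formula that is correct on *every* vector, including those in which the codes of a satisfying table have been destroyed. The names ensure that one damaged block reveals which other blocks matter.

Put

$$m=2^{13k^2},\qquad\varepsilon=n^{-t\beta}/16 .$$

Then $\varepsilon=m^{-o(1)}$ and $\ell\le\log^2m$.

▶ **Proposition 9.** *If $\Phi$ is satisfiable, then $T$ is the set of models of a formula with at most $m$ clauses. Moreover, there is a Horn formula $\varphi$ with at most $m$ clauses such that $T\models\varphi$ and $\mu(\mathrm{Mod}(\varphi))\le1/8$.*

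**Proof.** We cover the negative examples by valid boxes.

*Vectors without damage.* Let $M$ be a table satisfying $\Phi$. For each slice $\lambda$ and each cell of $\mathrm{code}(M_\lambda)$, choose one copy in block $\lambda$. Require these $6k^2$ variables to be on. Every vector $a$ of the resulting box has $M_\lambda\in S_\lambda(a)$ for all $\lambda$. Thus condition 3 cannot hold, and the box is valid. Its clause consists of negative literals $x_j\le0$, so it is Horn.

If the copies are chosen at random, the box contains a given undamaged vector with probability at least $4^{-6k^2}$. Among $\ell\,4^{6k^2}$ independent choices, all miss this vector with probability at most $e^{-\ell}$. Only the $2^\ell$ on/off patterns matter. Hence some family of $\ell\,4^{6k^2}$ such boxes covers all undamaged vectors. By (3), their clauses form the required Horn formula $\varphi$.

*Negative examples with damage.* Let $a\notin T$ and $\lambda\in Z(a)$, and let $Q$ be the set named by block $\lambda$. Form a box by fixing the blocks of $Q\cup\{\lambda\}$ to their values in $a$. If $Z(a)\not\subseteq Q$, also fix one damaged block outside $Q$.

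Suppose that this box contains a vector $a'\in T$. Block $\lambda$ is damaged in $a'$ and names $Q$, so condition 2 gives $Z(a')=Q$. Then no damaged block outside $Q$ can have been fixed, which means $Z(a)\subseteq Q$. The vectors $a$ and $a'$ agree on the blocks of $Q$. Consequently $Z(a)=Q$, with the same names and lists as in $a'$. This gives $a\in T$, a contradiction. The box is therefore valid.

There are at most $(2kn^\beta)^{t+2}=2^{o(k^2)}$ boxes of the second kind. The total is at most $\ell\,2^{12k^2}+2^{o(k^2)}\le m$. ◀

▶ **Proposition 10.** *Let $\Phi$ be unsatisfiable and let the codes have the property of Lemma 8. If a formula $\psi$ has at most $2^N$ clauses and $\mu(\mathrm{Mod}(\psi))\le1/2$, then $\mu(T\setminus\mathrm{Mod}(\psi))\ge2\varepsilon$.*

**Proof.** Call a box of $\psi$ *large* if its measure is at least $2^{-N-2}$. The other boxes together have measure at most $1/4$. Let $X$ be the set of undamaged vectors lying in a large box. By (3),

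$$\mu(X)\ge\tfrac12-\tfrac14-\tfrac18=\tfrac18 .$$

Take $a\in X$ and a large box $B$ of $\psi$ containing it. By (1) and $k^2=\Theta(N/\log N)$,

$$|\mathrm{supp}\,B|\le n(N+2)\le\kappa k^2/8 .$$

Let $\Lambda$ be the set of slices whose block has at most $\kappa k$ variables in this support. At most $k/8$ slices lie outside $\Lambda$.

For $\lambda\in\Lambda$, let $W_\lambda$ be the set of cells of block $\lambda$ having a copy in the support, and put

$$S_\lambda=\{p\mid\mathrm{code}(p)\subseteq W_\lambda\}.$$

By Lemma 8, these lists have size at most $10\kappa$. Lemma 7 yields a nonempty set $Q\subseteq\Lambda$ of at most $t$ slices on which they are refuted.

We modify $a$ in the blocks of $Q$, changing only variables outside the support of $B$. First, set every copy outside the support to $0$. Second, adjust the parities so that each of these blocks names $Q$. This is possible because every group has $kq>\kappa k$ variables, so one of them lies outside the support. The resulting vector $a'$ is still in $B$.

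For $\lambda\in Q$, no cell outside $W_\lambda$ is alive in $a'$, and such cells exist because $|E|>\kappa k$. Hence $Z(a')=Q$ and $S_\lambda(a')\subseteq S_\lambda$ for all $\lambda\in Q$. All three conditions hold, so $a'$ is a positive example rejected by $\psi$.

The vector $a$ differs from $a'$ only in the blocks of $Z(a')$. Thus each $a'$ arises from at most $n^{t\beta}$ vectors of $X$, and

$$\mu(T\setminus\mathrm{Mod}(\psi))\ge n^{-t\beta}/8=2\varepsilon.\qquad\text{◀}$$

### 6.3 The lower bound

▶ **Theorem 11.** *Assume randomized ETH and fix $n\ge2$. There is a constant $\gamma>0$ such that no algorithm with membership queries solves LEARN_FORMULA or LEARN_HORN_APPROXIMATION under the uniform distribution in time*

$$z^{\gamma\log\log z},\qquad z=\ell m/\varepsilon,$$

*for all sufficiently large $z$. This remains true under the promise that $T$ is the set of models of a formula with at most $m$ clauses, and for instances with $\ell\le\log^2m$ and $\varepsilon=m^{-o(1)}$.*

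**Proof.** Suppose that such an algorithm exists. For our parameters, $z\le2^{14k^2}$. Hence $\log z\cdot\log\log z\le c_1N$ for a constant $c_1$. Take $\gamma$ with $\gamma c_1\le\min(1,c_0/2)$.

Given $\Phi$, generate the codes and run the learner on $T$ for at most $2^{\gamma c_1N}$ steps. Each query is answered in time $2^{o(N)}$. Reject if the learner returns no formula.

Otherwise its output $\psi$ has at most $2^N$ clauses. Using $O(N/\varepsilon^2)$ uniform vectors, estimate $\mu(\mathrm{Mod}(\psi))$ and $\mu(T\setminus\mathrm{Mod}(\psi))$ within $\varepsilon/4$, with failure probability $o(1)$. Accept if and only if the estimates are at most $1/4$ and $3\varepsilon/2$, respectively.

If $\Phi$ is satisfiable, the promise holds by Proposition 9. For either problem, the Horn formula of that proposition is admissible in (E2). A successful run therefore gives

$$\mu(\mathrm{Mod}(\psi))\le1/8+\varepsilon\quad\text{and}\quad\mu(T\setminus\mathrm{Mod}(\psi))\le\varepsilon .$$

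We accept with probability at least $2/3-o(1)$.

If $\Phi$ is unsatisfiable, Lemma 8 and Proposition 10 show that we accept with probability $o(1)$.

A constant number of repetitions thus decides satisfiability with bounded error in time $2^{c_0N/2+o(N)}$. This contradicts randomized ETH. ◀

## 7 Learning Formulas Over Long Chains

For the uniform distribution, the chain length $n$ appears in the exponent of Theorem 5. We show that some power of $n$ must appear there if the output is to be short.

We use the theorem of Feige and Kilian [7]. For every $\eta>0$, it is NP-hard under randomized reductions to distinguish graphs on $n$ vertices with chromatic number at most $n^\eta$ from those with independence number at most $n^\eta$.

▶ **Theorem 12.** *Fix an integer $d\ge1$, let $n$ be part of the input, and put $z=n\ell m/\varepsilon$. Suppose that formulas with $m$ clauses can be learned up to error $\varepsilon$, under the uniform distribution and with membership queries, by an algorithm that returns at most $z^d$ clauses in time $R(z)$, where $R$ is nondecreasing. Then every problem in NP has a randomized algorithm with running time $\mathrm{poly}(N)\,R(\mathrm{poly}(N))$ on inputs of length $N$. In particular, $R(z)=2^{z^{o(1)}}$ contradicts randomized ETH.*

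**Proof.** Put $r=7d+2$ and $\eta=1/r$. Given a graph on $n$ vertices, use the chain of length $n$ and $r$ blocks of variables, each indexed by the vertices. Thus $\ell=rn$. Let $Z_i(a)$ be the set of vertices whose variable in block $i$ is $0$.

Declare $a$ positive if exactly one set $Z_i(a)$ has more than one element, and that set is an edge. Membership is decidable in polynomial time. Put $m=2\ell^4$ and $\varepsilon=3^{-r}/(16n)$, so that $z=O(n^7)$.

Suppose first that the graph has a colouring with at most $n^{1/r}$ colours. Choose a colour for each block and require the variables of all other colours to be nonzero. This gives at most $n$ valid boxes, which cover all vectors with $|Z_i(a)|\le1$ for every $i$. Every other negative example has two nonadjacent zeros in one block, three zeros in one block, or two zeros in each of two blocks. Fixing these zeros gives at most $\ell^4$ further valid boxes. The concept therefore has a formula with at most $m$ clauses.

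Suppose now that all independent sets have size at most $n^{1/r}$, and let $\psi$ have error at most $2\varepsilon$. Let $X$ be the set of vectors for which every $Z_i(a)$ is a singleton $\{v_i\}$. These are negative examples, and $\mu(X)=(1-1/n)^{(n-1)r}\ge3^{-r}$.

Call $a\in X$ *loose* if some box of $\psi$ containing $a$ permits, in some block $i$, the value $0$ at a neighbour of $v_i$. Setting that variable to $0$ produces a rejected positive example, and each such example arises from at most $2n$ vectors. Loose vectors thus have measure at most $4n\varepsilon\le\mu(X)/4$. The vectors of $X$ accepted by $\psi$ have measure at most $2\varepsilon\le\mu(X)/4$. So at least half of $X$ is rejected and not loose.

Fix a box of $\psi$ and a block. The vertices at which the box permits $0$, but at none of whose neighbours it does, form an independent set. The tuple $(v_1,\dots,v_r)$ is uniformly distributed on $X$. Hence the non-loose vectors in one box make up at most a fraction $(n^{1/r}/n)^r=n^{1-r}$ of $X$. For large $n$, it follows that $\psi$ has at least $n^{7d+1}/2>z^d$ clauses.

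To distinguish the two kinds of graphs, run the learner for $R(z)$ steps, check that its output has at most $z^d$ clauses, and estimate its error by sampling. ◀

## 8 Concluding Remarks

Over a fixed chain with the uniform distribution and membership queries, we determined the time needed to learn CNF formulas properly and to learn Horn approximations. Under randomized ETH it is $z^{\Theta(\log\log z)}$ in the worst case, where $z=\ell m/\varepsilon$. The same bound holds for learning from a random walk.

Our lower bound uses a subconstant error parameter, and we leave open the complexity for constant $\varepsilon$. The lower bound also does not cover concepts that are themselves Horn, which over the Boolean domain are properly learnable with queries in polynomial time [2]. We do not know whether such concepts can be learned properly in polynomial time from a random walk alone.
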